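# Specific-heat barriers for multiple-try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-try Metropolis (MTM) draws $N$ independent candidates per iteration and uses a weight function to choose among them. Gagnon, Maire and Zanella found that the globally-balanced, Barker and square-root weights give similar jump distances in stationarity. We show that jump distances hide an obstruction. Consider any target and any proposal that is reversible and positive for the reference measure, such as a Gaussian random walk. With Barker weights, the stationary mean squared jump of the log-density is at most $\pi^2$ for every $N\le\infty$, and this constant is optimal. The relaxation time is therefore at least $2V/\pi^2$, where $V$ is the variance of the log-density. With globally-balanced weights it is at least $(\sqrt V-\frac12\log N)_+^2/16$, and the factor $\frac12$ is optimal. Among nondecreasing locally-balanced weights, an integral test determines exactly when the mean squared jump of the log-density is bounded uniformly in $N$, the target and the proposal. On standard normal targets, with the dimension sent to infinity before $N$, Barker and square-root weights can have asymptotically equal jump distances while the rates at which they decorrelate the log-density differ by a factor of order $\log N$.

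## 1 Introduction

### 1.1 Multiple-try Metropolis

We study the MTM algorithm of Liu, Liang and Wong (2000). The target has a strictly positive probability density $p$ with respect to a $\sigma$-finite measure $\lambda$; the letter $\pi$ is kept for the number. The proposal $q$ is a $\lambda$-reversible Markov kernel. The main example is $q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ with Lebesgue measure.

Given a function $g>0$, set $w(x,y)=g(p(y)/p(x))$. From the state $x$, the algorithm does the following.

1. Draw $y_1,\dots,y_N$ independently from $q(x,\cdot)$.
2. Choose one of them, called $y$, with probabilities proportional to $w(x,y_i)$.
3. Draw $z_1,\dots,z_{N-1}$ independently from $q(y,\cdot)$.
4. Move to $y$ with probability
$$
1\wedge\frac{p(y)\,w(y,x)\big/\big(w(y,x)+\sum_i w(y,z_i)\big)}{p(x)\,w(x,y)\big/\sum_i w(x,y_i)},
$$
and otherwise stay at $x$.

The chain is reversible for the target, and $N=1$ gives the Metropolis algorithm. By $N=\infty$ we mean the *ideal scheme*: Metropolis–Hastings with proposal $w(x,y)q(x,dy)/Z(x)$, where $Z(x)=\int w(x,y)\,q(x,dy)$.

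The classical choice $g(t)=t$ is called *globally balanced* (GB). Following Zanella (2020), Gagnon, Maire and Zanella (2023), henceforth GMZ, proposed *locally-balanced* (LB) weights, which satisfy $g(t)=t\,g(1/t)$. Their two examples are $\sqrt t$ and the Barker weight, which we normalize as $2t/(1+t)$.

### 1.2 Limits on the gain from additional candidates

GMZ found large differences between these weights during burn-in. In stationarity, their experiments on expected squared jump distance (ESJD) showed little difference after tuning. Their theory suggests a reason: the ideal square-root scheme scales well, but approximating it may take very many candidates. We ask whether more candidates and better tuning can improve all three algorithms.

We examine the log-density. For a stationary chain $(X_n)$, let
$$
J=\mathbb E\big[(\log p(X_1)-\log p(X_0))^2\big],\qquad V=\operatorname{var}(\log p(X_0)).
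$$
In statistical physics, $V$ is the specific heat times the volume. For a product of $d$ identical factors it is proportional to $d$. A reversible chain needs at least of order $V/J$ steps to decorrelate its log-density.

The closest earlier result, and the source of this approach, is due to Caracciolo, Pelissetto and Sokal (1994). They proved $J\le 8/e^2$ for the Metropolis algorithm. Pozza and Zanella (2024, Theorem 1) showed that a reversible $N$-candidate kernel is at most $N$ times a Metropolis kernel off the diagonal. Together, these arguments give only $J=O(\log^2N)$; see Proposition 1.

For smooth strongly log-concave targets with condition number $\kappa$ and Gaussian random-walk proposals, Pozza and Zanella also bound the spectral gap by a constant times $\kappa(\log N+\log d)^2/d$. That bound grows with $N$ and does not distinguish between weights.

Caprio, Power and Wang (2025) do distinguish between weights on the standard normal target. They show that the ideal square-root scheme attains a gap of order $d^{-1/2}$, and that the GB gap tends to zero as $N\to\infty$ with $d$ and $\sigma$ fixed. The latter result leaves room for gains from retuning $\sigma$.

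Livingstone and Zanella (2022) found a related limitation for a gradient-based Barker sampler that flips all coordinates together: its gap is at most twice that of random-walk Metropolis. Its proposal density is at most $2q$, whereas the density of the candidate selected by MTM can be as large as $Nq$.

Our aim is to obtain bounds that depend on the weight, hold for every target and step size, and remain effective as $N$ grows. The additional ingredient is positivity of the proposal operator, which turns the problem into one about Fourier transforms.

### 1.3 Organization of the paper

Section 2 gives non-asymptotic bounds for positive proposals. Theorem 1 treats Barker weights, Theorem 2 gives an integral test, and Theorem 3 treats the power weights $t^\beta$ with $0\le\beta\le1$. Section 3 turns to the standard normal setting of GMZ. Theorem 4 identifies the limiting autocorrelation function of the log-density for fixed $N$. Theorem 5 optimizes its decay rate, which shows that $\pi^2$ is sharp and that the integral test is exact for nondecreasing LB weights. Section 4 discusses the scope of the results. Proofs are in Appendix A.

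## 2 Lower bounds for arbitrary targets

After fixing the setting in Section 2.1, we treat Barker and related weights in Section 2.2 and globally-balanced weights in Section 2.3.

### 2.1 Setting

Let $\Lambda(dx,dy)=\lambda(dx)q(x,dy)$, a symmetric measure. We call $q$ *positive* if
$$
\int f(x)f(y)\,\Lambda(dx,dy)\ge0\qquad\text{for all real } f\in L^2(\lambda).
$$
Squares of reversible kernels are positive, as are mixtures of positive kernels. This covers Gaussian random walks with any covariance, Student random walks and Gaussian updates of a random coordinate. It also covers independence proposals, with $\lambda$ the proposal law, and preconditioned Crank–Nicolson proposals, with $\lambda$ the prior. MTM with the latter is studied by Glatt-Holtz et al. (2026).

We call $g$ *admissible* if $g(1)=1$, $g$ is nondecreasing and $g(t)/t$ is nonincreasing. After normalization, this includes every nondecreasing LB weight and every $t^\beta$ with $0\le\beta\le1$. Write
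$$
k(u)=e^{-u/2}g(e^u).
$$
Admissibility says that $k(0)=1$ and $\log k$ is $\frac12$-Lipschitz. Local balance says that $k$ is even. The square root has $k=1$, and Barker's weight has $k(u)=\operatorname{sech}(u/2)$. For admissible $g$ we have $1\wedge t\le g(t)\le1\vee t$, so $Z$ is finite almost everywhere.

Whenever $V$ appears, we assume $0<V<\infty$. Let $P$ be the MTM kernel, $\operatorname{Gap}$ its right spectral gap, and $\rho(n)$ the stationary autocorrelation of $\log p$ at lag $n$. By the spectral theorem, $\rho(n)=\int s^n\nu(ds)$ for a probability measure $\nu$ on $[-1,1-\operatorname{Gap}]$.

Set $T=\int(1-s)^{-1}\nu(ds)$, so that $2T-1$ is the integrated autocorrelation time of $\log p$. Since $1-\rho(1)=J/(2V)$, the inequality $1-s^n\le n(1-s)$ and Jensen's inequality give
$$
1-\rho(n)\le\frac{nJ}{2V},\qquad \frac1{\operatorname{Gap}}\ge T\ge\frac{2V}{J}.\tag{1}
$$

We first record what the existing arguments yield.

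**Proposition 1.** *For any weight, any $\lambda$-reversible $q$ and any finite $N$, we have $J\le(1+\log 2N)^2+1$.*

Theorem 5 will show that this is asymptotically optimal over all weights. A substantially better bound must therefore use the form of $g$.

### 2.2 Barker weights and an integral test

Our main result removes the dependence on $N$.

**Theorem 1.** *Let $q$ be positive and $g(t)=2t/(1+t)$. For every target and every $N\in\{1,2,\dots,\infty\}$,*
$$
J\le\pi^2,\qquad\text{and hence}\qquad \frac1{\operatorname{Gap}}\ge T\ge\frac{2V}{\pi^2}.
$$
*The constant in $J\le\pi^2$ cannot be lowered, even if one restricts to finite $N$, standard normal targets and Gaussian random-walk proposals.*

Consider a product of $d$ copies of a smooth strongly log-concave density. Tuned random-walk Metropolis has a gap of order at least $1/d$ (Andrieu et al., 2024). By Theorem 1, Barker MTM with a Gaussian random walk improves this gap by at most a factor independent of $d$, $N$ and $\sigma$.

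On the standard normal target, $V=d/2$. Thus even the ideal Barker scheme has $\operatorname{Gap}\le\pi^2/d$ for every $\sigma$. The ideal square-root scheme with $\sigma=d^{-1/4}$ has a gap of order $d^{-1/2}$ (Caprio, Power and Wang, 2025, Theorem 2). Local balance alone therefore does not give improved scaling of the gap.

The obstruction extends to all admissible weights for which the following integral converges:
$$
I(g)=\int_{\mathbb R}u^2\sqrt{g(e^u)\,g(e^{-u})}\,du.
$$

**Theorem 2.** *Let $q$ be positive and $g$ admissible. For every target and every $N\le\infty$, we have $J\le I(g)$.*

For LB weights, $I(g)=\int u^2k(u)\,du$. It is finite for all bounded LB weights. It is even finite when $g(t)=O(\sqrt t/(\log t)^{3+\varepsilon})$ as $t\to\infty$, for some $\varepsilon>0$. In particular, capping the square root at a fixed level, while preserving local balance, creates the obstruction.

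### 2.3 Globally-balanced weights

Power weights have $I(g)=\infty$. Here we use a corrected log-density, built from
$$
a(x)=\max\Big\{\frac1N,\ \int\big(1\wedge w(x,y)\big)\,q(x,dy)\Big\}.\tag{2}
$$
For GB weights, the integral is the Metropolis acceptance probability at $x$.

**Theorem 3.** *Let $q$ be positive, $N$ finite and $g(t)=t^\beta$ with $0\le\beta\le1$. For every target, the function $H=(2\beta-1)\log p+\log a$ satisfies*
$$
\mathbb E\big[(H(X_1)-H(X_0))^2\big]\le32.
$$
*Consequently,*
$$
\frac1{\operatorname{Gap}}\ge T\ge\frac1{16}\Big(|2\beta-1|\sqrt V-\tfrac12\log N\Big)_+^2.\tag{3}
$$

For GB weights this gives $T\ge V/64$ whenever $N\le e^{\sqrt V}$. The square root is the only power in this range for which $\log p$ drops out of $H$.

On normal targets the conclusion persists for much larger $N$.

**Corollary 1.** *For GB MTM with target $\mathcal N(0,I_d)$, proposal $\mathcal N(x,\sigma^2I_d)$, any $\sigma>0$ and any finite $N$,*
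$$
\frac1{\operatorname{Gap}}\ge T\ge\frac{d}{2048\,N^{4/d}}.
$$

Theorem 3 of GMZ considers as many as $(1+\varepsilon)^d$ candidates. Even with that budget and optimal tuning, the GB relaxation time is at least of order $d$.

We close this section with two examples that delimit the general bounds.

**Proposition 2.**

*(a) Without positivity of $q$, the quantity $J$ is unbounded over ideal Barker schemes on three states.*

*(b) For every finite $N\ge2$, there are a target and a positive proposal such that $\sqrt V=\frac12\log N$ and GB MTM has $T\le4$. Hence, for $\beta=1$, the factor $\frac12$ in (3) cannot be lowered.*

## 3 Performance at stationarity on normal targets

We now show how far the bounds on $J$ are attained. Section 3.1 derives a scaling limit, and Section 3.2 optimizes it. Throughout, the target is $\mathcal N(0,I_d)$ and the proposal is $\mathcal N(x,\ell^2I_d/d)$.

### 3.1 Scaling limit for the log-density

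We let $d\to\infty$ with $N$ and $\ell$ fixed. Bédard, Douc and Moulines (2012) studied a single coordinate of GB MTM in this regime.

For $u\in\mathbb R^{2N-1}$, define
$$
A(u)=N\min\left\{\frac{g(e^{u_1})}{\sum_{i\le N}g(e^{u_i})},\ \frac{e^{u_1}g(e^{-u_1})}{g(e^{-u_1})+\sum_{i>N}g(e^{u_i})}\right\}.
$$
Let $W$ have $2N-1$ independent $\mathcal N(-\ell^2/2,\ell^2)$ coordinates, and put
$$
\alpha(N,\ell)=\mathbb E[A(W)],\qquad v(N,\ell)=\mathbb E[W_1^2A(W)].
$$

**Theorem 4.** *Fix an admissible $g$, a finite $N$ and $\ell>0$. As $d\to\infty$, the acceptance rate tends to $\alpha$, the ESJD $\mathbb E\|X_1-X_0\|^2$ tends to $\ell^2\alpha$, and $J$ tends to $v$. Moreover,*
$$
\rho(\lfloor td\rfloor)\longrightarrow e^{-vt}\qquad\text{for every }t\ge0.
$$

In this limit, $v$ is exactly the rate at which the log-density decorrelates.

### 3.2 Optimal speeds

**Theorem 5.** *Let $\alpha$ and $v$ be the limits in Theorem 4.*

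*(a) If $g$ is admissible and LB, then*
$$
\sup_{N,\ell}v(N,\ell)=
\begin{cases}
\displaystyle\int u^2k(u)\,du\Big/\int k(u)\,du, & I(g)<\infty,\\[2mm]
\infty, & I(g)=\infty.
\end{cases}
$$
*For Barker weights the supremum is $\pi^2$.*

*(b) Let $\ell^2=c\log N$ and $N\to\infty$. In each of the following cases $\alpha\to1$, so the limiting ESJD is asymptotic to $c\log N$.*

| Weight $g(t)$ | Range of $c$ | Behaviour of $v$ |
|---|---|---|
| $2t/(1+t)$ | $0<c<8$ | $v\to\pi^2$ |
| $\sqrt t$ | $0<c<8$ | $v\sim c\log N$ |
| $(1+t)/2$ | $0<c<2$ | $v\sim(c/2)^2\log^2N$ |

*(c) If $g(t)=t^\beta$ with $\beta\in[0,1]$ and $\beta\ne\frac12$, then $v\le32/(2\beta-1)^2$ for all $N$ and $\ell$.*

Part (a) is a converse to Theorem 2. A nondecreasing LB weight has $J$ bounded uniformly over targets, positive proposals and $N$ if and only if $I(g)<\infty$.

The first two rows of part (b) show what ESJD misses. The two samplers have the same step size and asymptotically the same acceptance rate and ESJD. Yet the ratio of their decorrelation rates diverges. The third row, with $c$ close to $2$, shows that the leading term $\log^2N$ in Proposition 1 is optimal.

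## 4 Discussion

The similarity between weights that GMZ observed in stationarity does not extend to the log-density when $N$ is large. No theorem of theirs is contradicted. Their preference for the square root over Barker and GB weights, which was based mainly on burn-in, gains a justification in stationarity. Our results also suggest monitoring the autocorrelation of $\log p$ when tuning MTM, since these values are already computed.

The bounds of Section 2 are non-asymptotic, but Theorems 1–3 require conditionally independent candidates. They do not cover antithetic candidates. The speed-ups of Section 3 concern the log-density, with $d\to\infty$ taken first, and are not lower bounds on the spectral gap. They grow slowly with $N$ and may be modest on small machines. We have not optimized the constants $32$ and $2048$.

## A Proofs

### A.1 Preliminaries and proof of Proposition 1

Write $\delta=\log p(y)-\log p(x)$. Let $F(dx,dy)$ be the stationary probability of an accepted move from $dx$ to $dy$. It is a symmetric measure of mass at most one, and $J=\int\delta^2\,dF$.

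Let $S_x$ be the sum of the weights $w(x,Y_i)$ of $N-1$ independent draws from $q(x,\cdot)$. Let $S'_y$ be an independent sum of the same kind at $y$. By exchangeability of the candidates,
$$
\frac{dF}{d\Lambda}=N\,\mathbb E\min\left\{\frac{p(x)w(x,y)}{w(x,y)+S_x},\ \frac{p(y)w(y,x)}{w(y,x)+S'_y}\right\}.\tag{4}
$$
Since $p(x)w(x,y)=\sqrt{p(x)p(y)}\,k(\delta)$, this is
$$
\frac{dF}{d\Lambda}=N\sqrt{p(x)p(y)}\ \mathbb E\min\left\{\frac{k(\delta)}{g(e^\delta)+S_x},\ \frac{k(-\delta)}{g(e^{-\delta})+S'_y}\right\}.\tag{5}
$$
For the ideal scheme,
$$
\frac{dF}{d\Lambda}=\sqrt{p(x)p(y)}\,\min\left\{\frac{k(\delta)}{Z(x)},\ \frac{k(-\delta)}{Z(y)}\right\}.\tag{6}
$$

*Proof of Proposition 1.* Equation (4) gives the Pozza–Zanella comparison
$$
F\le N\,\big(p(x)\wedge p(y)\big)\,\Lambda.\tag{7}
$$
Thus $F(|\delta|>u)=2F(\delta<-u)\le2Ne^{-u}$ for $u>0$, and
$$
J\le\int_0^\infty2u\,(1\wedge 2Ne^{-u})\,du=(1+\log2N)^2+1.\qquad\square
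$$

The next lemma is used for Theorems 1–3. Say that a measure $M$ has *positive type* if $M=K\Lambda$, where
$$
K(x,y)=\int_0^\infty f_s(x)f_s(y)\,ds
$$
for a jointly measurable $f\ge0$. This includes $K(x,y)=f(x)f(y)$. Similar representations are used to prove positivity of Metropolis kernels (Baxendale, 2005). Inequality (8) below adapts an argument of Wiener for functions with nonnegative Fourier coefficients; see Shapiro (1975).

**Lemma 1.** *Let $q$ be positive and let $M=K\Lambda$ have positive type. Let $D=h(y)-h(x)$ for a real measurable $h$.*

*(a) If $\int K(x,x)\,\lambda(dx)<\infty$, then $M$ is finite and $\widehat M(\xi):=\int e^{i\xi D}dM\ge0$ for all real $\xi$.*

*(b) Without that integrability assumption, for every real $u$,*
$$
\int e^{-|D-u|/2}\,dM\le\int e^{-|D|/2}\,dM,\tag{8}
$$
$$
\int D^2e^{-|D|/2}\,dM\le8\int e^{-|D|/2}\,dM,\tag{9}
$$
$$
\int D^2\operatorname{sech}(D/2)\,dM\le\pi^2\int\operatorname{sech}(D/2)\,dM.\tag{10}
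$$

*Proof.* (a) Finiteness follows from $2K(x,y)\le K(x,x)+K(y,y)$. The imaginary part of $\widehat M$ vanishes by symmetry. For each $s$, apply positivity of $q$ to $f_s\cos(\xi h)$ and to $f_s\sin(\xi h)$. Adding and integrating over $s$ gives $\widehat M(\xi)\ge0$.

(b) Replace $f_s$ by $(f_s\wedge n\sqrt p)\mathbf 1_{s\le n}$. By monotone convergence, it suffices to work under the assumption of (a).

Let $c(\xi)=2/(\pi(1+4\xi^2))$. We use the standard Fourier identities
$$
e^{-|u|/2}=\int e^{i\xi u}c(\xi)\,d\xi,\qquad
\operatorname{sech}(u/2)=\int e^{i\xi u}\operatorname{sech}(\pi\xi)\,d\xi.\tag{11}
$$
Two integrations by parts give
$$
u^2e^{-|u|/2}=8\int e^{i\xi u}\,\frac{1-12\xi^2}{(1+4\xi^2)^2}\,c(\xi)\,d\xi,
$$
$$
u^2\operatorname{sech}(u/2)=\pi^2\int e^{i\xi u}\big(1-2\tanh^2(\pi\xi)\big)\operatorname{sech}(\pi\xi)\,d\xi.\tag{12}
$$
Evaluate these at $D$ and integrate against $M$. Fubini's theorem replaces $e^{i\xi u}$ by $\widehat M(\xi)\ge0$. The factors $(1-12\xi^2)/(1+4\xi^2)^2$ and $1-2\tanh^2(\pi\xi)$ are at most one, which proves (9) and (10). The left side of (8) equals $\int\cos(u\xi)\,c(\xi)\widehat M(\xi)\,d\xi$, which is largest at $u=0$. $\square$

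### A.2 Proof of Theorem 1

Suppose first that $N=\infty$. By (6), $F=\operatorname{sech}(\delta/2)M$, where $M$ has positive type with $f_s=\sqrt p\,\mathbf 1\{s<1/Z\}$. Since $F$ has mass at most one, (10) gives $J\le\pi^2$.

Now let $N$ be finite. We dominate $F$ by a measure of the same form. Its mass may slightly exceed one, and we recover this loss from the negative term in (12).

*Step 1: a majorant.* Barker's weight satisfies $g(t)+g(1/t)=2$. The larger of the two denominators in (5) is therefore at least $(2+S_x+S'_y)/2$. Hence $F\le\operatorname{sech}(\delta/2)M$, where
$$
M=\sqrt{p(x)p(y)}\,\Gamma(x,y)\,\Lambda,\qquad
\Gamma(x,y)=\mathbb E\,\frac{2N}{2+S_x+S'_y}\le N.
$$
By independence,
$$
\Gamma(x,y)=2N\int_0^\infty\mathbb E\big[e^{-s(1+S_x)}\big]\,\mathbb E\big[e^{-s(1+S'_y)}\big]\,ds.
$$
So $M$ has positive type, and Lemma 1(a) applies with $D=\delta$. Define the finite nonnegative measure
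$$
\mu(d\xi)=\operatorname{sech}(\pi\xi)\,\widehat M(\xi)\,d\xi,
$$
and call its mass $m$. By (11) and (12),
$$
m=\int\operatorname{sech}(\delta/2)\,dM,\qquad
\frac J{\pi^2}\le m-2\int\tanh^2(\pi\xi)\,\mu(d\xi).\tag{13}
$$

*Step 2: its mass.* We have $m=\int p(x)w(x,y)\Gamma(x,y)\,d\Lambda$. The measure $p(x)w(x,y)\Lambda$ is symmetric, and $2\Gamma(x,y)\le\Gamma(x,x)+\Gamma(y,y)$. Therefore
$$
m\le\int p(x)Z(x)\Gamma(x,x)\,\lambda(dx).
$$
Let $w_1,\dots,w_{2N-1}$ be the weights of independent draws from $q(x,\cdot)$. They lie in $(0,2]$ and have mean $Z(x)$. Exchangeability gives
$$
1=(2N-1)\,\mathbb E\frac{w_1}{\sum_iw_i}\ \ge\ (2N-1)\,Z(x)\,\mathbb E\frac1{2+S_x+S'_x}.
$$
It follows that
$$
m\le1+\frac1{2N-1}.\tag{14}
$$

*Step 3: recovering the loss.* Put $L=2\log(4N)$. Using (11), the bound $\operatorname{sech}u\le2e^u$ and $\Gamma\le N$, we get
$$
\int\cos(L\xi)\,\mu(d\xi)=\int\operatorname{sech}\Big(\frac{\delta-L}2\Big)dM
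\le2Ne^{-L/2}\int p(y)\,d\Lambda=\frac12.
$$
Let $\theta=\tanh^2(2\pi/L)$. Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$
2\tanh^2(\pi\xi)\ge2\theta\min\{1,L^2\xi^2/4\}\ge\theta\,(1-\cos L\xi).
$$
Combining these two estimates with (13) and (14),
$$
\frac J{\pi^2}\le(1-\theta)m+\frac\theta2\le1+\frac{1-\theta}{2N-1}-\frac\theta2.
$$
Finally, $\log^2x\le x$ for $x\ge1$, so
$$
\frac\theta{1-\theta}=\sinh^2\Big(\frac{\pi}{\log4N}\Big)\ge\frac{\pi^2}{4N}>\frac2{2N-1}.
$$
Thus $J<\pi^2$.

The bound on $T$ follows from (1). Optimality of the constant follows from Theorems 4 and 5(a), whose proofs do not use Theorem 1. $\square$

### A.3 Proof of Theorem 2

We need a pointwise bound on $F$, which is also used for Theorem 3. With $a$ as in (2) and $1/\infty=0$, define the positive-type measure
$$
M_a=\sqrt{\frac{p(x)p(y)}{a(x)a(y)}}\ \Lambda.
$$

**Lemma 2.** *For admissible $g$ and $N\le\infty$,*
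$$
\frac{dF}{d\Lambda}\le2\sqrt{p(x)p(y)}\,\min\left\{\frac{k(\delta)}{a(x)},\ \frac{k(-\delta)}{a(y)}\right\}.
$$

*Proof.* For $N=\infty$, use (6) and $Z\ge a$.

For finite $N$, let $b_i=1\wedge w(x,Y_i)$, where $Y_1,\dots,Y_N$ are independent draws from $q(x,\cdot)$. Then
$$
1=N\,\mathbb E\frac{b_N}{\sum_ib_i}\ge N\,\mathbb E[b_N]\ \mathbb E\frac1{1+S_x}.
$$
Together with $1/(1+S_x)\le1$, this gives
$$
N\,\mathbb E\frac1{1+S_x}\le\frac1{a(x)}.\tag{15}
$$

By symmetry, assume $\delta\ge0$. Let $\chi$ be the minimum inside the expectation in (5). Since $g(e^\delta)\ge1$, we have $\chi\le k(\delta)/(1+S_x)$. We also have
$$
\chi\le\frac{k(\delta)}{g(e^\delta)}=e^{-\delta/2}\le k(-\delta)
\qquad\text{and}\qquad \chi S'_y\le k(-\delta).
$$
Hence $\chi\le2k(-\delta)/(1+S'_y)$. Apply (15) to both bounds on $\chi$. $\square$

*Proof of Theorem 2.* Let $\bar k(u)=\sqrt{k(u)k(-u)}$, so that $I(g)=\int u^2\bar k(u)\,du$. A minimum is at most a geometric mean, so Lemma 2 gives $F\le2\bar k(\delta)M_a$.

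By the arithmetic–geometric mean inequality, symmetry of $\Lambda$, and $1\wedge t\le1\wedge g(t)$,
$$
\int e^{-|\delta|/2}dM_a=\int\frac{p(x)\wedge p(y)}{\sqrt{a(x)a(y)}}\,d\Lambda
\le\int\frac{p(x)\wedge p(y)}{a(x)}\,d\Lambda\le1.
$$
Since $\log\bar k$ is $\frac12$-Lipschitz,
$$
\int u^2\bar k(u)\,e^{-|\delta-u|/2}du\ \ge\ \bar k(\delta)\int u^2e^{-|\delta-u|}du\ =\ (2\delta^2+4)\,\bar k(\delta).
$$
Tonelli's theorem and (8) now give
$$
J\le\int2\delta^2\bar k(\delta)\,dM_a\le\int u^2\bar k(u)\int e^{-|\delta-u|/2}\,dM_a\,du\le I(g).\qquad\square
$$

### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\gamma=2\beta-1$, so that $k(u)=e^{\gamma u/2}$, and let $D=H(y)-H(x)$. Then
$$
\min\left\{\frac{k(\delta)}{a(x)},\ \frac{k(-\delta)}{a(y)}\right\}=\frac{e^{-|D|/2}}{\sqrt{a(x)a(y)}}.
$$
Lemma 2 therefore reads $F\le2e^{-|D|/2}M_a$.

The measure $e^{-|D|/2}M_a$ is symmetric, and $w\le1$ on $\{\delta\le0\}$. Using the first term of the minimum,
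$$
\int e^{-|D|/2}dM_a\le2\int_{\delta\le0}\frac{p(x)w(x,y)}{a(x)}\,d\Lambda\le2.
$$
Inequality (9) gives $\int D^2dF\le2\cdot8\cdot2=32$.

Let $f$ be $\log p$ standardized to mean zero and variance one. The spectral theorem and the Cauchy–Schwarz inequality give
$$
\operatorname{cov}(f,H)^2\le T\,\langle H,(I-P)H\rangle\le16\,T,
$$
where the inner product is taken under the target. Since $\log a$ takes values in $[-\log N,0]$, its standard deviation is at most $\frac12\log N$. Hence $|\operatorname{cov}(f,H)|\ge|\gamma|\sqrt V-\frac12\log N$, which proves (3). $\square$

*Proof of Corollary 1.* Here $H=\log\max\{p/N,b\}$, where
$$
b(x)=\int\big(p(x)\wedge p(y)\big)\,q(x,dy).
$$
The function $b$ is radial. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Moreover,
$$
b(x)\le\int p(y)\,q(x,dy)=b(0)\exp\Big(-\frac{\|x\|^2}{2(1+\sigma^2)}\Big).
$$
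Write $\log b(x)=\psi(\|x\|)$. By concavity, for almost every $r>0$,
$$
\psi'(r)\le\frac{\psi(r)-\psi(0)}r\le-\frac r{2(1+\sigma^2)}.
$$
Thus $\log b(x)+\|x\|^2/(4(1+\sigma^2))$ is nonincreasing in $\|x\|$. The same holds with $p/N$ in place of $b$, and therefore with $H$ in place of $\log b$. It follows that $|\delta|\le2(1+\sigma^2)|H(y)-H(x)|$. Theorem 3 gives
$$
J\le128(1+\sigma^2)^2.
$$

On the other hand, (7) and $u^2e^{-|u|/2}\le16/e^2<3$ give
$$
J\le3N\int\sqrt{p(x)p(y)}\,d\Lambda=3N(1+\sigma^2/4)^{-d/2}.
$$
If $1+\sigma^2/4\ge N^{2/d}$, the second bound is at most $3$. Otherwise the first is at most $2048N^{4/d}$. Apply (1) with $V=d/2$. $\square$

### A.5 Proof of Proposition 2

(a) On $\{1,2,3\}$, take $\lambda=(\varepsilon,1,1-\varepsilon)$ and $p\propto(\varepsilon^{-1},1,\varepsilon^2)$. Let
$$
q(1,2)=q(3,2)=1,\qquad q(2,1)=\varepsilon,\qquad q(2,3)=1-\varepsilon.
$$
This kernel is $\lambda$-reversible. As $\varepsilon\to0$, both $Z(1)$ and $Z(2)$ are asymptotic to $2\varepsilon$. State $1$ has probability tending to $\frac12$. From it, the chain moves to state $2$ with probability $1\wedge(Z(1)/Z(2))\to1$. Hence $J\ge(\frac12-o(1))\log^2(1/\varepsilon)$.

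(b) On $[0,1]$, let $\lambda$ and every $q(x,\cdot)$ be uniform. Put $B=[0,1/(N+1)]$. Let $p=(N+1)/2$ on $B$ and $p=(N+1)/(2N)$ elsewhere. Both parts have probability $\frac12$, so $\sqrt V=\frac12\log N$.

For $x\notin B$ and $y\in B$, the variables $S_x$ and $NS'_y$ each have mean at most $2N$. By (4) and Jensen's inequality,
$$
\frac{dF}{d\Lambda}=\mathbb E\,\frac{Np(y)}{\max\{N+S_x,\ 1+NS'_y\}}
\ge\mathbb E\,\frac{Np(y)}{N+S_x+NS'_y}\ge\frac{p(y)}5.
$$
Thus $F(B^c\times B)\ge N/(10(N+1))\ge1/15$. The indicator of $B$ is a symmetric two-state Markov chain with switching probability $r\ge2/15$. Therefore $T=1/(2r)\le4$. $\square$

### A.6 Proof of Theorem 4

We show that the standardized log-density is an approximate eigenfunction of $P$, with an error small enough to be summed over order $d$ steps.

Let $X\sim\mathcal N(0,I_d)$ and $\zeta=(\|X\|^2-d)/\sqrt{2d}$. Let $\sigma=\ell/\sqrt d$, and let $\xi_1,\dots,\xi_{2N-1}$ be independent standard normal vectors. Set $B_i=X$ for $i\le N$ and $B_i=X+\sigma\xi_1$ for $i>N$. Define
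$$
W_i^{(d)}=\log p(B_i+\sigma\xi_i)-\log p(B_i).
$$
As in (4), expectations over an accepted move are obtained by using the first candidate and inserting the factor $A(W^{(d)})$. This also holds conditionally on $X$.

Put $G_i=-\xi_i\cdot B_i/\|B_i\|$ and $C_i=\|\xi_i\|^2-G_i^2$. Given $X,\xi_1,\dots,\xi_{i-1}$, the pair $(G_i,C_i)$ has law $\mathcal N(0,1)\otimes\chi^2_{d-1}$. So $X$ and all the $G_i$ and $C_i$ are independent, and
$$
W_i^{(d)}=\ell\,\frac{\|B_i\|}{\sqrt d}\,G_i-\frac{\ell^2}{2d}\,(G_i^2+C_i).
$$

The following $O(\cdot)$ estimates hold in every $L^r$ with $r<\infty$. We have $\|B_i\|^2=\|X\|^2+O(1)$, because $\|X+\sigma\xi_1\|^2=\|X\|^2-2W_1^{(d)}$. The inequality $|\sqrt{1+s}-1-s/2|\le s^2/2$, valid for $s\ge-1$, then gives
$$
\frac{\|B_i\|}{\sqrt d}=1+\frac{\zeta}{\sqrt{2d}}+O(1/d).
$$
With $W_i=\ell G_i-\ell^2/2$, we obtain
$$
W^{(d)}=W+\frac\eta{\sqrt d}+O(1/d),\qquad
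\eta_i=\frac{\ell\,\zeta G_i}{\sqrt2}-\frac{\ell^2}2\,\frac{C_i-d+1}{\sqrt d}=O(1).\tag{16}
$$

The map $u\mapsto\log g(e^u)$ is $1$-Lipschitz, so $\log A$ is Lipschitz. Since $0<A\le N$, the function $A$ is bounded and Lipschitz. The limits of the acceptance rate, the ESJD and $J$ now follow from (16) and $\|\xi_1\|^2/d\to1$ in $L^2$.

Let $\Phi(u)=u_1A(u)$. For a constant $C$ independent of $d$,
$$
|\Phi(u+h)-\Phi(u)|\le C(1+\|u\|)\,\|h\|.
$$
By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. The vector $W$ has a density that does not depend on $d$, and $\sqrt d\,(W^{(d)}-W)$ is tight. Therefore
$$
\sqrt d\,\big[\Phi(W^{(d)})-\Phi(W)-\nabla\Phi(W)\cdot(W^{(d)}-W)\big]\longrightarrow0
$$
in probability. This quantity is bounded in $L^4$, so it also tends to zero in $L^2$.

Now condition on $X$. The variables $C_i-d+1$ are centred and independent of $(X,W)$, so they do not contribute to the linear term. We get
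$$
\mathbb E\big[\log p(X_1)-\log p(X_0)\,\big|\,X_0=X\big]=b_0+\frac{b_1\zeta}{\sqrt d}+o(d^{-1/2})\quad\text{in }L^2,
$$
where $b_0=\mathbb E\,\Phi(W)$ and $b_1=\ell\,\mathbb E[\nabla\Phi(W)\cdot G]/\sqrt2$ do not depend on $d$.

The left side has mean zero by stationarity, so $b_0=0$. Since $\log p=\text{const}-\sqrt{d/2}\,\zeta$,
$$
(I-P)\zeta=\frac{\sqrt2\,b_1}{d}\,\zeta+o(1/d)\quad\text{in }L^2.
$$
The inner product of the left side with $\zeta$ is $J/d$, so $\sqrt2\,b_1=v$. Thus $P\zeta=(1-v/d)\zeta+e_d$ with $\|e_d\|_2=o(1/d)$. As $P$ is a contraction, for $d\ge v$ we have
$$
|\rho(n)-(1-v/d)^n|\le n\,\|e_d\|_2.
$$
Take $n=\lfloor td\rfloor$. $\square$

### A.7 Proof of Theorem 5

Let $g$ be admissible and LB. Let $\varphi_\ell$ be the $\mathcal N(0,\ell^2)$ density, and set
$$
z=\mathbb E\,g(e^{W_1})=e^{-\ell^2/8}\int k(u)\,\varphi_\ell(u)\,du.
$$
Let $U$ have the law of $W_1$ reweighted by $g(e^{W_1})/z$. Its density is proportional to $k\varphi_\ell$, so it is symmetric.

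Let $S$ and $S'$ be sums of $N-1$ independent copies of $g(e^{W_1})$, with $S,S',U$ independent. Local balance gives
$$
\alpha=\mathbb ER,\qquad v=\mathbb E[U^2R],\qquad
R=\frac{Nz}{\max\{g(e^U)+S,\ g(e^{-U})+S'\}}.
$$
The second part of the next lemma uses a truncation familiar from importance sampling; compare Chatterjee and Diaconis (2018).

**Lemma 3.** *For all $N$ and $\ell$, we have $v\le\mathbb EU^2$. Suppose that $N\to\infty$, with $\ell$ possibly depending on $N$, that $g(e^U)/(Nz)\to0$ in probability, and that $\mathbb EU^4/(\mathbb EU^2)^2$ stays bounded. Then $\alpha\to1$ and $v/\mathbb EU^2\to1$.*

*Proof.* The function $r(u)=\mathbb E[Nz/(g(e^u)+S)]$ is nonincreasing, and $\mathbb E[R\mid U]\le r(|U|)$. By exchangeability of $N$ weights, $\mathbb E\,r(U)=1$. Hence $\mathbb E\,r(|U|)\le1$. A nondecreasing and a nonincreasing function of $|U|$ have nonpositive covariance, so
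$$
v\le\mathbb E[U^2r(|U|)]\le\mathbb EU^2\ \mathbb E\,r(|U|)\le\mathbb EU^2.
$$

For the second claim, choose $\varepsilon_N\to0$ such that $\mathbb P(g(e^U)>\varepsilon_NNz)\to0$. Split the terms of $S/(Nz)$ according to whether they exceed $\varepsilon_N$. The sum of the large terms has mean at most $\mathbb P(g(e^U)>\varepsilon_NNz)$. The sum of the others has mean tending to one and variance at most $\varepsilon_N$.

Thus $S/(Nz)\to1$ in probability, and likewise for $S'$. By symmetry of $U$, also $g(e^{-U})/(Nz)\to0$ in probability. Hence $R\to1$ in probability. Since $\mathbb E(R\wedge1)\le\alpha\le1$, we get $\alpha\to1$. Finally, by Cauchy–Schwarz,
$$
v\ge\mathbb EU^2-\big(\mathbb EU^4\big)^{1/2}\big(\mathbb E(1-R)_+^2\big)^{1/2}=(1-o(1))\,\mathbb EU^2.\qquad\square
$$

*Proof of Theorem 5.* (a) For fixed $\ell$, the hypotheses of Lemma 3 hold. Therefore
$$
\sup_Nv(N,\ell)=\mathbb EU^2=\frac{\int u^2k(u)\,e^{-u^2/(2\ell^2)}du}{\int k(u)\,e^{-u^2/(2\ell^2)}du}.
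$$
If $\int k<\infty$, monotone convergence shows that this tends to $\int u^2k/\int k$ as $\ell\to\infty$. When that limit is finite it is also an upper bound, by the covariance inequality used above.

If $\int k=\infty$, then $I(g)=\infty$ and $|U|\to\infty$ in probability as $\ell\to\infty$. So $\mathbb EU^2\to\infty$.

For Barker weights, Fourier inversion of (11) shows that the density proportional to $k$ has characteristic function $\operatorname{sech}(\pi\xi)$. Its variance is $\pi^2$.

(b) We check the hypotheses of Lemma 3 with $\ell^2=c\log N$. In each case, the description of $U$ below also shows that the fourth-moment ratio is bounded.

- For Barker weights, $g\le2$ and $z$ is of order $N^{-c/8}/\ell$. Hence $g(e^U)/(Nz)\to0$ when $c<8$. All moments of $U$ converge to those of the density proportional to $\operatorname{sech}(u/2)$, so $\mathbb EU^2\to\pi^2$.

- For the square root, $U\sim\mathcal N(0,\ell^2)$ and $z=N^{-c/8}$. Hence $g(e^U)/(Nz)=\exp\{U/2-(1-c/8)\log N\}\to0$ in probability when $c<8$. Here $\mathbb EU^2=c\log N$.

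- For $g(t)=(1+t)/2$, we have $z=1$, and $U$ is an equal mixture of $\mathcal N(\pm\ell^2/2,\ell^2)$. Hence $g(e^U)/N\le e^{|U|}/N\to0$ in probability when $c<2$. Here $\mathbb EU^2=\ell^4/4+\ell^2$.

(c) By Theorem 3 and the spectral inequality used for (1), $\mathbb E(H(X_n)-H(X_0))^2\le32n$. Since $\log a\in[-\log N,0]$ and $2V=d$, the triangle inequality in $L^2$ gives
$$
|2\beta-1|\sqrt{d\,(1-\rho(n))}\le\sqrt{32n}+\log N.
$$
Take $n=\lfloor td\rfloor$ and let $d\to\infty$. Theorem 4 yields $(2\beta-1)^2(1-e^{-vt})\le32t$. Divide by $t$ and let $t\downarrow0$. $\square$
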